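# A RANDOMIZED STRONGLY POLYNOMIAL ALGORITHM OF ALMOST LINEAR COMPLEXITY FOR MIN–MAX SEMI-ASSIGNMENT WITH ARBITRARY UPPER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the largest column sum of a nonnegative integer matrix with prescribed row sums and arbitrary integer upper bounds. Let $s$ be the total number of rows, columns and nonzero bounds. For every fixed $\varepsilon>0$, a randomized algorithm finds an optimal matrix with high probability in $O(s^{1+\varepsilon})$ operations, including one rounding per column, however large the numbers are. The same bound holds for finding all breakpoints of a monotone parametric minimum cut with real capacities and polynomially bounded integer slopes. Both results come from an algorithm for network flows with real supplies and a fixed number of dense columns with small integer entries.

*Key words:* semi-assignment, parametric flow, strongly polynomial algorithm.

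## 1 INTRODUCTION

Given nonnegative integers $a_{ij}$ and $p_i$ with $\sum_j a_{ij}\ge p_i$, consider the problem

$$(P)\qquad \max_{1\le j\le n}t_j^x\to\min,\qquad t_j^x=\sum_{i=1}^m x_{ij},$$

subject to

$$\sum_{j=1}^n x_{ij}=p_i,\qquad 0\le x_{ij}\le a_{ij},\qquad x_{ij}\text{ integer}.$$

Row $i$ has $p_i$ units of work, of which at most $a_{ij}$ may go to column $j$. Let $s$ be $m+n$ plus the number of nonzero $a_{ij}$, which are given as a list.

Dung [8] solved the case $a_{ij}\in\{0,1\}$ in $O(m^2n^2)$ operations, avoiding a binary search over maximum flows. His aim was to make the column sums as equal as possible, and he asked whether his method stays strongly polynomial for arbitrary $a_{ij}$.

Other methods are strongly polynomial in that case. Parametric flow [11] takes $O((m+n)s\log s)$ operations, and Frank and Murota [9] treat the most balanced integer solutions. The almost linear flow algorithms [4, 6] are faster for small numbers, but their operation counts grow with the bit length. Even for a single maximum flow, the best published strongly polynomial bound for general networks is, up to logarithmic factors, the number of vertices times the number of arcs [14]. See [7, 12] for recent work, which improves it for special networks and in parallel depth. A recent preprint [18] announces a strongly polynomial algorithm, of very high degree, for all linear programs.

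We obtain an almost linear bound that is independent of the numbers. An *operation* is an arithmetic operation, a comparison, or a standard instruction on words of logarithmic length. On rational input all intermediate numbers have polynomial size. Throughout, $\varepsilon>0$, $k$ and $C$ are fixed. *With high probability* means that the failure probability is below any prescribed inverse polynomial.

**Theorem 1.** *With high probability, $(P)$ can be solved in $O(s^{1+\varepsilon})$ operations and $n$ evaluations of the floor function. The solution found also minimizes $\sum_j\psi(t_j^x)$ for every convex function $\psi$.*

**Theorem 2.** *Let a digraph have $N$ vertices and arcs in all, real capacities $u_e\ge0$, real supplies $b_v$, and integer slopes $0\le w_v\le N^C$. With high probability, all breakpoints of*

$$\lambda\mapsto\min_X\{u(\delta^+X)-b(X)+\lambda w(X)\},$$

*together with a nested family of minimizers, can be found in $O(N^{1+\varepsilon})$ operations. Here $\delta^+X$ is the set of arcs leaving the vertex set $X$.*

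Both follow from a result on the linear program

$$(Q)\qquad \min\{c^T\lambda:\ Bf=b+W\lambda,\ f\ge0,\ \lambda\in\mathbb R^k\}.$$

Here $B$ is the incidence matrix of a weakly connected digraph $G$ with $N$ arcs, so that $Bf$ is outflow minus inflow. The vector $b$ is real, and $W$ and $c$ have integer entries of absolute value at most $N^C$. The vector $b$ and each column of $W$ sum to zero.

**Theorem 3.** *Suppose that $(Q)$ has an optimal solution. With high probability its optimal value can be found in $O(N^{1+\varepsilon})$ operations. If the optimal $\lambda$ is unique, in particular if $k=0$, an optimal pair $(f,\lambda)$ is found as well.*

The algorithm has the following features.

1. It multiplies $b$ by a variable $t$ and increases $t$. An optimal flow is nonnegative, so this can be done while *decreasing* a barrier potential. One potential of size $O(N\log N)$ therefore pays for all scales of $b$.
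2. It treats $b$ and the columns of $W$ together, through a linear routing that is maintained as the barrier changes. Thus $\lambda$ is found during the flow computation, without a search.

Potential reduction by minimum ratio cycles comes from [6], and we use the data structures of [5, 13]. Releasing arcs that carry a large flow is a standard device [5, 14]. Our routing uses the cover weights of [15], which are also used in [5].

## 2 PRELIMINARY RESULTS

Fix a large integer $d$ and put $K=\lceil N^{1/d}\rceil$. We assume $N$ large. Let $\gamma=N^{o(1)}$ bound all logarithmic and subpolynomial factors below, and write $a\lesssim b$ for $a\le\gamma^{O(1)}b$.

Flows may have either sign unless stated otherwise, and walks ignore arc directions. Arc lengths $\ell_e$ lie between $N^{-O(1)}$ and $N^{O(1)}$. Put

$$\|\varphi\|=\sum_e\ell_e|\varphi_e|,\qquad \|q\|_*=\min\{\|\varphi\|:B\varphi=q\}.$$

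We use the following published results. All the algorithms in them are deterministic.

**Fact A** [5]. Let the arcs also have polynomially bounded gradients $g_e$, and fix a threshold $\kappa$ and a tolerance $\tau$. There is a data structure, called here a *solver*, that stores a flow and is initialized in time $\gamma N$. It performs each of the following in amortized time $\gamma$.

- Insert, delete or change an arc, or read its flow.
- *Query:* either certify that $g^T\Delta\ge-\kappa\|\Delta\|$ for all circulations $\Delta$, or find implicitly a circulation with $g^T\Delta\le-\kappa\|\Delta\|/\gamma<0$.
- For a given $\rho\le\tau$, add the multiple of this circulation with $g^T\Delta=-\kappa\rho/\gamma$, which has $\|\Delta\|\le\rho$. Then report a set containing every arc whose flow has changed by more than $\tau/\ell_e$ since the arc was last reported or changed.

**Fact B** [13]. Under changes of lengths, and insertions and deletions in a terminal set $A$, one can maintain a graph $H$ in worst-case time $\gamma$ per change, after preprocessing in time $\gamma N$, such that:

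- $A\subseteq V(H)\subseteq V(G)$, and $H$ has size at most $\gamma(|A|+1)$;
- distances between terminals in $H$ are at most $\gamma$ times those in $G$;
- the edges of $H$ embed into $G$ as walks no longer than themselves, using each arc at most $\gamma$ times.

We need only the existence of this embedding. The degree restriction in [13] is met by splitting vertices with edges of negligible length.

**Fact C.**

1. A maximum flow with polynomially bounded integer capacities can be found in almost linear time [4].
2. Strong components can be maintained under $N$ arc insertions in total time $\gamma N$ [5].
3. For any $R>0$ one can construct, in nearly linear time, clusters such that every ball of radius $2R$ lies in a cluster, each vertex lies in at most $\mu$ clusters, and each cluster has a spanning tree of diameter at most $\mu R$. Here $\mu=\log^{O(1)}N$ [2].
4. Let a feasible system of linear inequalities in $r$ variables have an integer matrix with subdeterminants at most $\Delta$ in absolute value. A point violating each inequality by at most $a$ is within $\ell_\infty$-distance $r\Delta a$ of a feasible point [16, Theorem 10.5].

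### A linear routing

Let $D$ be a real matrix with one row per vertex and $k+1$ columns, each summing to zero. An *update* changes one length or two rows of $D$. A *link* $i$ consists of distinct vertices $u_i,v_i$, a nominal length $L_i$, and a row vector $h_i\in\mathbb R^{k+1}$. Changing a link counts as removing it and creating another.

**Proposition 1.** *One can maintain $\lesssim N$ links such that:*

*(a) $\sum_i(\mathbf 1_{u_i}-\mathbf 1_{v_i})h_i=D$;*

*(b) $\sum_iL_i|h_i\zeta|\lesssim\|D\zeta\|_*$ for all $\zeta\in\mathbb R^{k+1}$;*

*(c) there exist walks $\Pi_i$ from $u_i$ to $v_i$, of length at most $L_i$, that together use each arc $\lesssim1$ times.*

*The first $U$ updates remove $\lesssim KU$ links. Together with the initialization they take time $\lesssim N+KU$.*

**Proof.** *A static forest.* Consider a fixed graph $H$. Take scales $R_l=\Gamma^lR_0$, $0\le l\le q$, where $\Gamma=2^{\lceil\sqrt{\log N}\rceil}$, $R_0$ is the least edge length, and $R_q$ exceeds the total length. Then $q=O(\sqrt{\log N})$.

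At scale $0$ the clusters are the singletons, and at scale $q$ they are the components. For these let $\omega_C=\mathbf 1_C$. At the other scales use Fact C(3), and put

$$\beta_C(v)=\min\{1,\ (\operatorname{dist}(v,V(H)\setminus C)/R_l-1)^+\},\qquad \omega_C=\beta_C\Big/\sum_{C'}\beta_{C'},$$

with the sum over the clusters of that scale. The denominator is at least $1$, so at each scale

$$\sum_C|\omega_C(u)-\omega_C(v)|\le4\mu\operatorname{dist}(u,v)/R_l. \tag{1}$$

A *node* is a sequence $x=(C_l,\dots,C_q)$, with one cluster per scale, for which $\omega_x=\prod_r\omega_{C_r}$ is not identically zero. Its parent is obtained by deleting $C_l$. The function of a parent is the sum of those of its children.

If $\omega_{C_r}(v)>0$ and $r\ge1$, then $C_r$ contains the ball of radius $R_r$ about $v$. Since $\mu\le\Gamma$, the clusters of a node are nested. Hence each vertex lies in the first cluster of at most $(q+1)\mu^q\lesssim1$ nodes.

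We give each node a vertex as its *site*, working upwards. The site of a leaf is its singleton. For a node with first cluster $C$ at scale $l+1$, order its children by the preorder of their sites in the spanning tree of $C$. Insert a balanced binary tree between the node and its children. Each inner node gets the site of its leftmost child and the sum of its children's functions. Join the site of each non-root node $x$ of this binary tree to its parent's site by the path in the spanning tree, and put $L_x=\mu R_{l+1}$.

At one depth of the binary tree, the nontrivial paths join sites in disjoint intervals of the order. They therefore use each edge at most twice. So the whole forest has depth $\lesssim1$, and its paths use each edge $\lesssim1$ times. They can be stored explicitly.

The $\ell_1$-distance between product distributions is at most the sum of the distances between their factors. Hence (1) gives

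$$\sum_xL_x|\omega_x(u)-\omega_x(v)|\lesssim\operatorname{dist}(u,v). \tag{2}$$

*Changes.* Now let $H$ and $D$ change while the forest stays fixed, with the support of $D$ always in one component of $H$. *Mark* the ends of every inserted or deleted edge, and every vertex whose row changes. A change of length is a deletion followed by an insertion.

A node is *dead* if it is a leaf with a marked site, if its path to its parent contains a deleted edge, or if it has a dead child. The other nodes are *live*. Their functions, extended by zero to new vertices, vanish on all marked vertices.

Each live non-root node $x$ gives a link from its site to its parent's site, with length $L_x$ and vector $\omega_x^TD$.

Each dead node $x$ with a live child gives one more link, from its site to a marked vertex, carrying the sum of the vectors of its live children. To find the marked vertex, descend from $x$ through leftmost dead children. This ends at a marked leaf, or at a node whose upward path contains a deleted edge. Follow the stored paths of this descent, or the upward path of $x$ if there is no descent, and stop at the first deleted edge or at the marked leaf. The walk is longer than the nominal length of a child of $x$ by a factor $\lesssim1$, and we use this bound as the nominal length. Each stored path serves $\lesssim1$ such walks. Links with equal ends are omitted.

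Let $D'$ be $D$ minus the left side of (a) for these links. It is supported on marked vertices. Indeed, the row of an unmarked vertex moves upwards until it reaches a dead node or a live root. A live root represents an unchanged component, on which $D$ sums to zero.

Express $D\zeta$ by a flow in the current $H$. New edges contribute nothing to $\omega_x^TD\zeta$ for live $x$. By (2), these links satisfy

$$\sum_iL_i|h_i\zeta|\lesssim\|D\zeta\|_{*,H}, \tag{3}$$

with the norm taken in the current $H$. One change affects only $\lesssim1$ nodes and their ancestors. It therefore changes $\lesssim1$ links and rows of $D'$. It is processed in time $\lesssim1$ if we keep the first and last deleted edge of every stored path.

*Recursion.* Use levels $0,\dots,d$. Level $0$ applies this construction to $H_0=G$ and $D_0=D$. Level $j+1$ applies it to $D_{j+1}=D_j'$ and to the graph $H_{j+1}$ of Fact B whose terminals are the vertices marked at level $j$.

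Rebuild level $j$, erasing its marks, after every $K^{d-j}$-th update. Deeper levels are then rebuilt too. Level $d$ is rebuilt every time, so $D_d'=0$ and (a) holds.

Since $d$ is fixed, an update causes $\lesssim1$ changes at each level that is not rebuilt. Thus $H_j$ has size $\lesssim K^{d-j+1}$ for $j\ge1$, which gives the bounds on time and removals. Fact B gives (c).

Finally, by (3) and Fact B, level $j$ contributes $\lesssim\|D_j\zeta\|_*$ to (b). By the triangle inequality, $\|D_{j+1}\zeta\|_*\lesssim\|D_j\zeta\|_*$. This proves (b). □

From now on $\gamma$ also bounds the factors in (b) and (c).

**Proposition 2.** *In $K^{O(1)}$ operations per change of a link, with exponent depending only on $k$, one can maintain a matrix $Z$ with independent rows such that $|\zeta|:=\|Z\zeta\|_1$ satisfies*

$$\sum_iL_i|h_i\zeta|\le|\zeta|\le O(1)\sum_iL_i|h_i\zeta|.$$

*Given $\zeta$ with $|\zeta|>0$, one can draw a random link in the same time. Link $i$ is drawn with a known probability that is at least $L_i|h_i\zeta|/|\zeta|$.*

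**Proof.** Put the rows $L_ih_i$ at the leaves of a $K$-ary tree of constant depth. At an inner node, consider the symmetric zonotope generated by the rows of the children's matrices $Z'$. Its support function is $\sum\|Z'\zeta\|_1$, and it has $K^{O(1)}$ vertices.

As the rows of the node, choose vertices that form a basis of its span of maximum volume (a barycentric spanner [3]). By Cramer's rule every vertex is a combination of them with coefficients in $[-1,1]$. Hence

$$\sum\|Z'\zeta\|_1\le\|Z\zeta\|_1\le(k+1)\sum\|Z'\zeta\|_1.$$

To draw a link, descend from the root, choosing children in proportion to $\|Z'\zeta\|_1$. □

The walks $\Pi_i$ are not known to the algorithm. The next proposition replaces them, using exponential lengths as in [1].

**Proposition 3.** *Let amounts $r_i$ with $L_i|r_i|\le\bar\eta$ be given on a set $S$ of links. Suppose that their ends are joined by walks of current length at most $2L_i$, using each arc at most $\gamma$ times. In amortized time $\lesssim|S|$, a solver can add a flow $\varphi$ with*

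$$B\varphi=\sum_{i\in S}r_i(\mathbf 1_{u_i}-\mathbf 1_{v_i}),\qquad\|\varphi\|\lesssim\sum_{i\in S}L_i|r_i|,\qquad\ell_e|\varphi_e|\lesssim\bar\eta\ \text{ for all }e.$$

**Proof.** Use a solver with zero gradients, threshold $1/4$, tolerance $\theta=32\gamma^2\bar\eta$, and lengths $2^{n_e}\ell_e$. Initially $n_e=0$.

To send flow from $u$ to $v$, insert a temporary arc $(v,u)$ with length $\sigma$ and gradient $-\sigma$. Starting from a small value, double $\sigma$ until a query finds a circulation. Then $\sigma$ is at most twice the distance from $u$ to $v$ in the solver. Sending an amount $a$ along this circulation has length at most $\rho=4\gamma\sigma a$, which we call its *charge*. Send each $r_i$ in pieces of charge $\theta$, except that the last piece may be smaller.

Using the reports, increase $n_e$ by one each time the flow on $e$ has changed by a further amount between $\theta/\ell_e$ and $O(\theta/\ell_e)$. Put $\Xi=\sum_e(2^{n_e}-1)$. At any moment the total charge $\mathcal C$ satisfies

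$$\theta\,\Xi\le\mathcal C\le8\gamma\Big(2\sum_iL_i|r_i|+2\gamma\bar\eta\,\Xi\Big).$$

The second inequality compares each piece with the given walk. On those walks the total of $\ell_e|r_i|$ is at most $2\gamma\bar\eta$ for each arc $e$.

It follows that $\mathcal C\le32\gamma\sum_iL_i|r_i|\le\theta|S|/\gamma$. This bounds the length, the number of pieces and $\Xi$. In particular $n_e=O(\log N)$, so $\ell_e|\varphi_e|=O(\theta\log N)$. At the end reset the nonzero $n_e$. □

## 3 THE STRONGLY POLYNOMIAL ALGORITHM FOR (Q)

Let $\mathrm{OPT}$ be the optimal value of $(Q)$. The algorithm declares some arcs *free* and drops their constraints $f_e\ge0$. We call the result the *relaxed problem*.

The constraint matrix is totally unimodular apart from $k$ columns, even after adding a bound on $c^T\lambda$. Its subdeterminants are therefore $N^{O(1)}$. Choose $\Lambda=N^{O(1)}$ at least $1+\|c\|_1$ times the factor $r\Delta$ of Fact C(4). Put

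$$M=N^3\Lambda^2,\qquad F(x)=\frac1x+\ln\frac{2M}{x}.$$

For a sufficiently large constant $a$, set

$$\delta=\gamma^{-a},\qquad\kappa=\gamma^{-2a},\qquad\tau=\gamma^{-3a},\qquad\eta=\gamma^{-6a}/K,\qquad\bar\eta=\eta\log^2N.$$

The exponents hidden in $\lesssim$ will not depend on $a$.

**The state.** We keep a vector $z=(t,\lambda)$ and a flow $f$. The flow is $\mathbf 1$ plus the flows stored in two solvers: a main solver with parameters $\kappa,\tau$, and that of Proposition 3.

A non-free arc has a recorded flow $\tilde f_e$, gradient $g_e=F'(\tilde f_e)$ and length $\ell_e=-g_e$. A free arc has $g_e=0$ and $\ell_e=1/(100NM)$.

The matrix $D$ is $(b,W)$ with the rows of each component of free arcs added up at one vertex of that component. We maintain its links by Propositions 1 and 2.

Link $i$ has a *pending amount* $r_i=h_i(z-z^{(i)})$, where $z^{(i)}$ is the value of $z$ when the link was created or last settled. To *settle* a set of links is to send their pending amounts by Proposition 3.

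**Refreshing procedure.** Read the arcs reported by the two solvers. For each non-free one with $\ell_e|f_e-\tilde f_e|\ge\tau$, set $\tilde f_e=f_e$, and make the arc free if $f_e\ge M$. Pass all resulting updates to the data structures. Then settle, in one batch, the old links that these updates removed. Repeat until no update occurs.

**Algorithm for (Q)**

*Step 0: Initialization.* Set $f=\tilde f=\mathbf 1$ and $z=0$. No arc is free.

*Step 1: Centering.* While the main solver finds a circulation, add it with $\rho=\tau$ and refresh.

When this step ends, the absence of negative cycles gives a potential $y$, used only in the analysis, with

$$|g_e-(B^Ty)_e|\le\kappa\ell_e\quad\text{for all }e. \tag{4}$$

For a direction $\zeta=(\zeta_0,\zeta')\in\mathbb R\times\mathbb R^k$ write

$$\bar c(\zeta)=(c^T\zeta'-\mathrm{OPT}\cdot\zeta_0)/\Lambda,\qquad\pi(\zeta)=\bar c(\zeta)+y^TD\zeta.$$

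*Step 2: Direction and test for termination.* On the subspace $\zeta_0=0$, compute a linear form $\hat\pi$ with $|\hat\pi(\zeta)-\pi(\zeta)|\le\delta|\zeta|$. If some $\zeta$ in this subspace has $\hat\pi(\zeta)<-2\delta|\zeta|$, choose it. Otherwise choose $\zeta$ minimizing $|\zeta|$ subject to $\zeta_0=1$, and if $|\zeta|=0$, stop and return $\zeta'$. These are linear programs of constant size.

*Step 3: Advance.* Scale $\zeta$ so that $|\zeta|=\eta$, and add it to $z$. Draw one link by Proposition 2 and settle it. Refresh, and return to Step 1.

Numbers passed to the solvers are polynomially bounded. We round them, and the sampling probabilities, to $O(\log N)$ bits by binary search. The precision is chosen so that the total error in flow conservation and in the potential below is less than $1$.

Propositions 4–6 are proved together by induction along the run. The inductive assumptions are that the lengths are polynomially bounded and that the relaxed problem has optimal value $\mathrm{OPT}$. We cut the run off at the claimed operation bound, so all union bounds are over polynomially many events.

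**Proposition 4.** *With high probability, $\hat\pi$ can be computed in $N^{o(1)}K^{O(1)}$ operations, every advance has $\pi(\zeta)\le-\delta\eta$, and a returned $\zeta'$ is optimal for the relaxed problem.*

**Proof.** By (4) and $|g_e|\le\ell_e$, we have $|y_{u_i}-y_{v_i}|\le2L_i$.

To estimate this difference, keep a third solver with the same $g,\ell$ and threshold $2\gamma\kappa$. Temporarily insert an arc $(u_i,v_i)$ of length $L_i$. As its gradient $p$, try all multiples of $\kappa L_i$ in $[-2L_i,2L_i]$. When $p$ is within $\kappa L_i$ of $y_{u_i}-y_{v_i}$, (4) holds on the new arc too, so the query must give a certificate. Conversely, apply any certificate to the closed walk formed by the new arc and $\Pi_i$, in both directions. This shows that $p$ is within $O(\gamma\kappa L_i)$ of $y_{u_i}-y_{v_i}$.

By Proposition 1(a),
$$y^TD\zeta=\sum_i(y_{u_i}-y_{v_i})h_i\zeta.$$
For $|\zeta|=1$, each term divided by its sampling probability has absolute value at most $2$. Thus $O(\delta^{-2}\log N)$ samples estimate the sum within $\delta$. Do this for vectors that $Z$ maps to the unit vectors, and extend linearly, using $\ker Z\subseteq\ker D$. Since $\bar c$ is known on the subspace $\zeta_0=0$, this gives $\hat\pi$.

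In the first case of Step 2, $\pi(\zeta)<-\delta|\zeta|$. Here $|\zeta|>0$, since otherwise $D\zeta=0$ and the relaxed problem would be unbounded.

In the second case, $|\pi(\xi)|\le3\delta|\xi|$ whenever $\xi_0=0$. Take an optimal solution $(f^*,\lambda^*)$ of the relaxed problem, and put $z^*=(1,\lambda^*)$. Redefine $f^*$ on the free arcs, using spanning trees of their components, so that $Bf^*=Dz^*$. Each free arc then carries at most twice the total flow on the non-free arcs. Non-free lengths are at least $1/M$, so the free arcs contribute at most $\|f^*\|/25$ to $\|f^*\|$.

On the non-free arcs $f^*_e\ge0$ and $g_e=-\ell_e$. Also $\bar c(z^*)=0$. By (4) and Propositions 1 and 2,

$$\pi(z^*)=(B^Ty)^Tf^*\le-\tfrac12\|f^*\|\le-\Omega(1/\gamma)\,|z^*|.$$

Before scaling, $|\zeta|\le|z^*|$ and $(\zeta-z^*)_0=0$. Hence

$$\pi(\zeta)\le\pi(z^*)+6\delta|z^*|\le-\delta|\zeta|.$$

If $|\zeta|=0$, then $D\zeta=0$, so $b+W\zeta'$ can be routed on the free arcs alone. Moreover $\bar c(\zeta)=\pi(\zeta)\le0$. Thus $\zeta'$ is optimal. □

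Define the potential

$$\Psi=\bar c(z)+\sum_{e\text{ non-free}}F(f_e).$$

**Proposition 5.** *With high probability, at every moment after $T_1$ circulations in Step 1 and $T_3$ advances,*

$$\Psi\le O(N\log N)-\frac{\kappa\tau}{4\gamma}T_1-\frac{\delta\eta}{2}T_3. \tag{5}$$

**Proof.** A *period* of a link runs from its creation or a settlement to its next settlement. The *volume* of the period is the sum of $L_i|h_i\zeta|$ over its advances. All volumes together are at most $\eta T_3$. An advance ends the period with probability at least $L_i|h_i\zeta|/\eta$. With high probability, therefore, every volume is at most $\bar\eta$.

Proposition 3 then applies to every settlement. For links removed during refreshing, use the walks that existed just before that batch of updates, which increases lengths by a factor of at most $1+O(\tau)$.

Every added flow $\varphi$ thus has $\ell_e|\varphi_e|\le\tau$, and $f_e=(1\pm O(\tau))\tilde f_e$ on the non-free arcs throughout. Since $F''(x)\le2|F'(x)|/x$, adding $\varphi$ changes $\Psi$ by at most

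$$g^T\varphi+O(\tau)\|\varphi\|. \tag{6}$$

In particular, a circulation in Step 1 decreases $\Psi$ by at least $\kappa\tau/(2\gamma)$. Freeing an arc also decreases $\Psi$.

Each refreshed arc has received flow of length at least $\tau$ since it was last refreshed. So the number of updates satisfies

$$U\lesssim T_1+\eta T_3/\tau. \tag{7}$$

The *predicted cost* of a period is the sum of $(y_{u_i}-y_{v_i})h_i\zeta$ over its advances, with the $y$ of each advance. By Proposition 4, $\bar c(z)$ plus all predicted costs is at most $-\delta\eta T_3$.

The *true cost* of a period is the change of $\Psi$ at its settlement, or zero if it is unfinished. The change caused by a batch is shared in proportion to the volumes. For any period, the true cost exceeds the predicted cost by $\lesssim\eta$. We use this bound for the $\lesssim N$ unfinished periods and the $\lesssim KU$ periods ended by a removal.

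Now consider a period ended by the draw in Step 3, with advances numbered $j,\dots,j'$. Split $[j,j']$ into $O(\log N)$ closed dyadic intervals, consecutive ones sharing an endpoint. For each interval take the walk $\Pi_i$ at its first advance. Call the period *spoiled* if, for one of these intervals, an arc of that walk is updated during the interval.

An update lies in $O(\log N)$ dyadic intervals and meets at most $\gamma$ walks for each. A given link has at most one period containing a given interval. Hence $\lesssim U$ periods are spoiled, and we use the bound $\lesssim\eta$ for them too.

In an unspoiled period, (4) shows that $y_{u_i}-y_{v_i}$ stays within $\kappa L_i$ of the signed sum of $g$ along $\Pi_i$ throughout each interval. It therefore varies by $O(\kappa L_i\log N)$ over the period. The settlement takes place while (4) holds for the last $y$. By (6) and Proposition 3, the true cost exceeds the predicted cost by $\lesssim\kappa$ times the volume.

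Altogether, the true costs exceed the predicted costs by

$$\lesssim\ \eta N+\eta KU+\kappa\eta T_3.$$

By (7) and the choice of parameters, this is at most $N+\kappa\tau T_1/(4\gamma)+\delta\eta T_3/2$. Initially $\Psi=O(N\log N)$, so (5) follows. □

**Proposition 6.** *With high probability the algorithm stops after $O(N^{1+\varepsilon})$ operations and returns $\zeta'$ with $c^T\zeta'=\mathrm{OPT}$. If the optimal $\lambda$ of $(Q)$ is unique, it equals $\zeta'$.*

**Proof.** Let $\bar f$ be $f$ with all pending amounts sent along the walks $\Pi_i$. On non-free arcs $\bar f_e=(1\pm o(1))f_e>0$. By Proposition 1(a), for suitable values of $\bar f$ on the free arcs,

$$B(\bar f-\mathbf 1)=tb+W\lambda, \tag{8}$$

up to a total error less than $1$.

Thus $(\bar f-\mathbf 1,\lambda)$ violates each constraint of the relaxed problem with supply $tb$ by at most $1$. Fact C(4) gives $\bar c(z)\ge-1$. Since $F>0$ on the range in use, (5) yields

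$$T_1+T_3\le N^{1+o(1)}K,\qquad f_e\ge1/O(N\log N),\qquad c^T\lambda-t\cdot\mathrm{OPT}\le O(\Lambda N\log N).$$

In particular the lengths stay polynomially bounded.

Suppose that $e$ is about to be freed, so that $\bar f_e\ge M/2$. Add the constraint $c^T\lambda\le t\cdot\mathrm{OPT}$ and apply Fact C(4) again. There is an optimal solution for supply $tb$ within distance $O(\Lambda^2N\log N)<M/2-1$ of $(\bar f-\mathbf 1,\lambda)$. It is positive on $e$. Divide it by $t$, or, if $t=0$, add it to an optimal solution for supply $b$.

Hence the constraint on $e$ is slack at some optimum, and dropping it preserves the optimal value. This completes the induction. Uniqueness of the optimal $\lambda$ is also preserved, because the segment from that optimum to any new optimum is feasible near its start.

**Complexity.** By (7) and Propositions 1–4, the total number of operations is $N^{1+o(1)}K^{O(1)}$. The exponent of $K$ depends only on $k$, so this is $O(N^{1+\varepsilon})$ for large $d$.

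The rows $h_i$ and the rows of $Z$ are linear combinations of the input rows with coefficients of polynomial size. Each $\zeta$ is computed from $Z$ and rounded estimates by a bounded number of operations, and $z$ is the sum of these vectors. All numbers therefore have polynomial size. □

### Recovering the flow

Once the optimal $\lambda$ is known, replace $b$ by $b+W\lambda$. The following proposition then completes the proof of Theorem 3.

**Proposition 7.** *If $Bx=b$, $x\ge0$ is feasible, a solution can be found with high probability in $O(N^{1+\varepsilon})$ operations.*

**Proof.** Run the algorithm with $k=0$, and put $M_1=M/(100N)$. An arc becomes a *candidate* when $\tilde f_e$ first reaches $M_1$. Let $t_e$ be the value of $t$ at that moment, and for $\theta>0$ let $E(\theta)=\{e:t_e<\theta\}$. Every free arc is a candidate.

By (8), as long as no free arc crosses a set $X$,

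$$|(B\bar f)(X)-t\,b(X)|\le N+1. \tag{9}$$

This has two consequences.

*(i) If no arc of $E(\theta)$ leaves $X$, then $b(X)\le4NM_1/\theta$.*

Assume $b(X)>0$, and consider the run up to the advance that first makes $t\ge\theta$. During this time the arcs leaving $X$ have $\bar f_e\le2M_1$. No arc entering $X$ is freed: at the first such event $(B\bar f)(X)\le2NM_1-M/2$, contrary to (9). Thus $D$ sums to $b(X)\ne0$ on $X$, and the run cannot stop earlier. Apply (9) at that advance.

*(ii) If no arc leaves $X$ and $b(X)\ge-N/\theta$, then no arc of $E(\theta)$ enters $X$.*

Otherwise consider the moment when the first entering arc becomes a candidate. Then $(B\bar f)(X)\le-M_1/2$ and $t\,b(X)\ge-N$, contrary to (9).

We build $x$ in phases, starting from $x=0$. Reverse arcs are added to $G$ as we proceed. The strong components of the enlarged graph are called *classes* and are maintained by Fact C(2). An arc is *external* if it joins two classes. The *excess* of a class is the sum of $b-Bx$ over it. By (ii) with small $\theta$, no arc with $t_e=0$ is external.

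While an external candidate exists, perform the following phase. Let $\theta$ be the least $t_e$ of an external candidate, or the previous phase's $\theta'$ if that is larger. Put $\theta'=M^2\theta$.

1. In the network of classes, send a maximum flow from positive to negative excesses. Use the external arcs of $E(\theta')$, with unlimited forward capacity and backward capacity $x_e$. First cap all capacities at $M/\theta$, and round capacities and absolute excesses down to multiples of $1/\theta'$. Add the resulting flow to $x$.
2. Add the reverse of every external arc with $x_e\ge4NM/\theta'$, and update the classes.

We claim that the total absolute excess is at most $M/\theta$ before part 1, and at most $M/\theta'$ after it. The first bound is inherited from the previous phase unless $\theta$ is the least $t_e$. In that case $E(\theta)$ has no external arc, and the bound follows from (i) applied to the union of the classes of positive excess.

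For the second bound, let $X$ be a union of classes that no arc of $E(\theta')$ leaves. Its excess minus its outgoing residual capacity equals $b(X)$. By (i) and the max-flow min-cut theorem, the positive excess left over is at most $(4NM_1+O(N))/\theta'$, including the rounding. This proves the claim.

After part 2, let $X$ be the set reachable from any one vertex. Every arc entering $X$ has $x_e<4NM/\theta'$, so

$$b(X)\ge-(4N^2+1)M/\theta'\ge-N/\theta.$$

By (ii), no arc of $E(\theta)$ is now external. Hence every candidate takes part in at most two phases. A phase involves only the classes incident with its arcs, and its data are polynomially bounded in units of $1/\theta'$. By Fact C(1), all phases together take time $N^{1+o(1)}$. When no external candidate remains, (i) shows that all classes have zero excess.

Finally, undo the mergers, phase by phase in reverse order. The subclasses of a class form a strongly connected graph. Route their excesses to one subclass along an in-tree, and their deficits along an out-tree. Only arcs that ceased to be external in that phase are used, so the total time is nearly linear.

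It remains to check that $x$ stays nonnegative. Immediately after part 1, the subclasses had total absolute excess at most $M/\theta'$. A later phase with parameter $\theta_j$ changes each arc by at most $M/\theta_j$. By backward induction, undoing that phase changes each arc by at most $4N/(M\theta_j)$. The $\theta_j$ are at least $\theta'$ and grow by factors of at least $M^2$. The total absolute excess to be routed is therefore at most $4NM/\theta'$, which every added reverse arc can carry. The initial classes are expanded last, using forward arcs only. □

## 4 THE SOLUTION OF (P)

**Proof of Theorem 2.** Replace each arc $(v,v')$ of capacity $u$ by a new vertex of supply $u$ and slope $0$, with uncapacitated arcs to $v$ and $v'$. Subtract $u$ from $b_v$. Up to sign, the function becomes

$$\Phi(\lambda)=\max\{b(X)-\lambda w(X):\text{ no arc leaves }X\}.$$

Let $V$ be the new vertex set. By duality,

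$$\Phi(\lambda)=\min\Big\{\sum_v\alpha_v:\ Bf+\alpha-\beta=b-\lambda w,\quad f,\alpha,\beta\ge0\Big\}.$$

Regard $\alpha_v$ as the flow on an arc from $v$ to a new vertex of supply $-\nu$. Regard $\beta_v$ as the flow on an arc into $v$ from a new vertex of supply $\nu-b(V)+\lambda w(V)$.

If $w(V)=0$, minimizing $\nu$ is an instance of $(Q)$ with $k=1$, and there are no breakpoints. Otherwise minimize

$$4\nu+(2w(V)-1)\lambda,$$

which is an instance with $k=2$. The slopes of $\Phi$ are integers running from $-w(V)$ to $0$, and $w(V)/2-1/4$ is not an integer. So the optimal pair $(\nu,\lambda^*)$ exists and is unique, and Theorem 3 applies.

By complementary slackness, the least optimal set $X^-$ at $\lambda^*$ consists of the vertices reachable in the residual graph from $\{v:\alpha_v>0\}$. The greatest optimal set $X^+$ consists of those that cannot reach $\{v:\beta_v>0\}$. Optimality of $\lambda^*$ gives

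$$w(X^-)<w(V)/2-1/4<w(X^+).$$

Thus $\lambda^*$ is a breakpoint, and both $X^-$ and $V\setminus X^+$ have weight at most $w(V)/2$.

Optimal sets are nested in $\lambda$ [11]. The larger breakpoints are therefore those of the subgraph induced by $X^-$, and the smaller ones are those of the subgraph induced by $V\setminus X^+$. Recurse on each of these that has positive weight. The depth is $O(\log N)$, and the subgraphs at one depth are disjoint.

Solve subproblems of size at most $N^{\varepsilon/2}$ by [11]. In all others the slopes are polynomial in the size of the subproblem, so Theorem 3 applies with $\varepsilon/2$ in place of $\varepsilon$. □

**Proof of Theorem 1.** In every feasible matrix, a set $J$ of columns has total load at least

$$h(J)=\sum_i\Big(p_i-\sum_{j\notin J}a_{ij}\Big)^+.$$

Apply Theorem 2 with arcs $(i,j)$ of capacity $a_{ij}$, supplies $p_i$ on the rows, and slopes $1$ on the columns. All other supplies and slopes are zero. The function being minimized is $\lambda|J|-h(J)$.

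Let $\lambda_j$ be the breakpoint at which column $j$ leaves the minimizer, and put $J_\theta=\{j:\lambda_j>\theta\}$. By Fujishige's theorem on lexicographically optimal bases [10], $(\lambda_j)$ is the vector of column sums of a real feasible matrix, and

$$\sum_{j\in J_\theta}\lambda_j=h(J_\theta)\quad\text{for all }\theta.$$

In particular, each block of columns with equal $\lambda_j$ has an integer total.

Now require these block totals, and $\lfloor\lambda_j\rfloor\le t_j^x\le\lceil\lambda_j\rceil$, in addition to the linear constraints of $(P)$. This is a feasible network problem of size $O(s)$ with integer data. Remove the capacities by subdividing the arcs, and solve it by Proposition 7. Cancelling cycles with dynamic trees [17] gives a basic solution in $O(s\log s)$ operations. It is integral by total unimodularity.

Let $\theta$ be an integer. The columns in $J_\theta$ have $t_j^x\ge\theta$, and the others have $t_j^x\le\theta$. Hence, for every feasible $x'$,

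$$\sum_j(t_j^x-\theta)^+=h(J_\theta)-\theta|J_\theta|\le\sum_j(t_j^{x'}-\theta)^+.$$

Taking $\theta=\max_jt_j^{x'}$ shows that $x$ solves $(P)$. On a finite range of integers, a convex function is an affine function plus a nonnegative combination of the functions $(\,\cdot-\theta)^+$. The total load is fixed, so the last assertion follows. □

**Illustrative example.** For an integer $u\ge3$, let $p=(2u-1,\,2)$ and

$$(a_{ij})=\begin{pmatrix}u&u&0\\0&1&u\end{pmatrix}.$$

Then $(\lambda_j)=(u-\frac12,\,u-\frac12,\,2)$, and the block totals are $2u-1$ and $2$. An optimal solution, of value $u$, is

$$x=\begin{pmatrix}u&u-1&0\\0&0&2\end{pmatrix}.$$

**Remark 1.** Rounding cannot be avoided in Theorem 1. For $m=1$, $n=2$ and $a_{11}=a_{12}=p_1$, the optimum is $\lceil p_1/2\rceil$. A bounded number of arithmetic operations and comparisons computes a single rational function of $p_1$ for all large $p_1$.

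**Remark 2.** The algorithm is different from the numbering algorithm of [8], about which we make no claim. The bound on the slopes is used in Proposition 6 and in the depth of the recursion. Arbitrary real slopes, and a deterministic version, are not covered here.

## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. *On-line routing of virtual circuits with applications to load balancing and machine scheduling.* J. ACM 44 (1997).

[2] B. Awerbuch, B. Berger, L. Cowen and D. Peleg. *Near-linear time construction of sparse neighborhood covers.* SIAM J. Comput. 28 (1998).

[3] B. Awerbuch and R. Kleinberg. *Online linear optimization and adaptive routing.* J. Comput. System Sci. 74 (2008).

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. *A deterministic almost-linear time algorithm for minimum-cost flow.* FOCS 2023.

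[5] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg. *Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow.* STOC 2024.

[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. *Maximum flow and minimum-cost flow in almost-linear time.* FOCS 2022.

[7] D. Dadush, J. B. Orlin, A. Sidford and L. A. Végh. *From incremental transitive cover to strongly polynomial maximum flow.* arXiv:2510.20368.

[8] V. V. T. Dung. *A strongly polynomial-time algorithm for a class of integer programming problems.* East-West J. Math. 13 (2011), 67–78.

[9] A. Frank and K. Murota. *Decreasing minimization on M-convex sets: algorithms and applications.* Math. Program. 195 (2022).

[10] S. Fujishige. *Lexicographically optimal base of a polymatroid with respect to a weight vector.* Math. Oper. Res. 5 (1980).

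[11] G. Gallo, M. D. Grigoriadis and R. E. Tarjan. *A fast parametric maximum flow algorithm and applications.* SIAM J. Comput. 18 (1989).

[12] A. Karczmarz and P. Pilarski. *Strongly polynomial parallel maximum flow revisited.* arXiv:2608.12171.

[13] R. Kyng, S. Meierhans and M. Probst Gutenberg. *A dynamic shortest paths toolbox: low-congestion vertex sparsifiers and their applications.* STOC 2024.

[14] J. B. Orlin. *Max flows in O(nm) time, or better.* STOC 2013.

[15] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic and J. Li. *Undirected (1+ε)-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms.* STOC 2022.

[16] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[17] D. D. Sleator and R. E. Tarjan. *A data structure for dynamic trees.* J. Comput. System Sci. 26 (1983).

[18] *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations.* Preprint, arXiv:2612.15390.
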